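# A Time Hierarchy for Discrete Flows with Generator Matching, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete flow can generate $D$ tokens with about $D$ jumps, provided that its transition rate is approximated well. We show that, for polynomial-size networks, this proviso can force almost any number of jumps. We consider all flows with coordinate-wise conditional paths and rates, measure accuracy by the excess risk of generator matching, and assume one-way functions secure against polynomial-size circuits. For every integer $R$ from $4$ up to $\exp(\Theta(D^{1/4}))$, we construct an efficiently samplable distribution on $D$ bits that a polynomial-size flow generates exactly with $O(RD)$ jumps. Every polynomial-size flow that starts near noise, ends near the data, and has excess risk below a small constant per token needs $\Omega(RD)$ jumps, whatever its source, alphabet, schedule and conditional rates. Products of these distributions realize any prescribed accuracy-efficiency curve up to constants, over a polynomial range of accuracies and a stretched-exponential range of costs. The cryptographic assumption is necessary. The lower bounds concern the training objective, not the distance between terminal distributions.

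## 1 Introduction

Discrete flow models generate data by running a continuous-time Markov chain (CTMC) whose transition rate is learned by regression (Campbell et al., 2024; Gat et al., 2024; Holderrieth et al., 2025). Their appeal is that the designer may choose the conditional probability path and the conditional rate (Shaul et al., 2025). This choice determines both how many jumps the chain makes and which function the network must approximate.

Wan et al. (2025) bound the error of a discrete flow by a stochastic error, an approximation error and an early stopping error, and they list accuracy-efficiency trade-offs as an open direction. Work on that direction has studied discretization for a given path, with the error of the rate treated as an input (Wan et al., 2026; Pham et al., 2026). From that viewpoint a long path has no use, because the standard masked path reaches every target in exactly $D$ jumps.

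Once the approximation error is counted, another question arises. Can a longer path make the rate easier to approximate, and if so, how long must it be? We show that there is a full hierarchy, from linear to stretched-exponential length, even when the chain is simulated exactly and the data are unlimited.

Our contributions are as follows. All of them concern coordinate-wise flows and the excess risk of generator matching.

1. **A time hierarchy.** Assuming one-way functions, for every $4\le R\le\exp(\Theta(D^{1/4}))$ there is a samplable target for which the least cost of an accurate polynomial-size flow is $\Theta(RD)$ jumps, or $\Theta(R)$ parallel steps (Theorem 1, Corollary 1). Below this cost, the excess risk plus an endpoint defect is linear in $D$. Above it, both are zero.
2. **Arbitrary trade-off curves.** Under the same assumption, the cost of each of $O(\log D)$ dyadic accuracy levels can be prescribed up to constants, subject to monotonicity and a stretched-exponential cap (Theorem 2).
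3. **Necessity.** If the hierarchy fails to collapse for samplable targets, then one-way functions exist (Theorem 3).

The construction and all proofs are in the Appendix.

**Notation.** Let $[M]=\{1,\dots,M\}$ and $[a]_+=\max(a,0)$. A dot denotes a time derivative, and $y^{\setminus d}$ is the vector $y$ without coordinate $d$. The Bregman divergence of $F(x)=x\log x$ is $D_F(a\|b)=a\log(a/b)-a+b$. Asymptotic notation refers to a parameter $k\to\infty$. Throughout, $c_0=10^{-7}$; we do not optimize constants.

## 2 Theoretical Background

### 2.1 Coordinate-Wise Discrete Flows

The data $X\sim p$ take values in $\{\pm1\}^D$.

**Definition 1 (Flow).** A flow consists of a finite alphabet $\mathcal S$ and, for each $d\in[D]$ and $b\in\{\pm1\}$:

- probability vectors $W_t^d(\cdot|b)$ on $\mathcal S$, continuous in $t\in[0,1]$;
- conditional rates $u_t^d(z,y|b)\ge0$ for jumps from $y$ to $z\ne y$.

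Outside a finite set of times, the rates are continuous and $W_t^d(\cdot|b)$ solves their Kolmogorov forward equation. Given $X$, the state $Y_t$ has independent coordinates $Y_t^d\sim W_t^d(\cdot|X^d)$.

This is the factorized design of Wan et al. (2025, equation 2), with an arbitrary path for each coordinate. It includes masked and uniform sources, correctors, discrete diffusions, and autoregression in any fixed order. Early stopping is included by rescaling time.

**Accuracy.** The oracle rate is $u_t^{0,d}(z,Y_t)=\mathbb E[u_t^d(z,Y_t^d|X^d)\mid Y_t]$. A *model* is a measurable family of rates $\hat u_t^d(z,\cdot):\mathcal S^D\to[0,\infty)$. Its excess risk under generator matching is

$$
\mathcal E=\sum_{d}\int_0^1\mathcal E_t^d\,dt,\qquad
\mathcal E_t^d=\mathbb E\sum_{z\ne Y_t^d}D_F\big(u_t^{0,d}(z,Y_t)\,\|\,\hat u_t^d(z,Y_t)\big).
$$

Under the conditions of Girsanov's theorem, $\mathcal E$ is the KL divergence between the two path measures, and it bounds the terminal KL divergence (Wan et al., 2025, Theorem 1). Its infimum over a function class is their approximation error, up to the normalization of time.

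**Efficiency.** We use

$$
J=\int_0^1\mathbb E\sum_{d}\sum_{z\ne Y_t^d}u_t^{0,d}(z,Y_t)\,dt,\qquad
Q=\int_0^1\max_{y}\sum_{d}\sum_{z\ne y^d}\hat u_t^d(z,y)\,dt .
$$

Here $J$ is the expected number of jumps of the flow. Uniformization of the model, with a state-independent bound on the rate, needs at least $Q$ network evaluations in expectation.

### 2.2 Polynomial-Size Models

**Definition 2 (Size).** A real function $f$ of a string has *size $s$* if every level set $\{f>q\}$ is decided by a Boolean circuit with at most $s$ gates of fan-in at most two. Tokens may have any fixed binary encoding. A model has size $s$ if $y^{\setminus d}\mapsto\hat u_t^d(z,y)$ has size $s$ for each fixed $t,d,y^d,z$.

Polynomial-size ReLU networks and Transformers evaluated with polynomial precision have polynomial size. Time-dependent prefactors are free, and a different network may be used at every time.

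**Assumption 1 (One-Way Functions).** Some family of functions is computable by polynomial-size circuits, and every polynomial-size circuit family inverts it on a random input with only negligible probability.

## 3 Main Results

We first introduce a measure of how much a path reveals. We then give a local lower bound on the excess risk, followed by the hierarchy, the trade-off curves and the converse.

### 3.1 Additional Notation

Put $\bar W_t^d(y)=\frac12[W_t^d(y|1)+W_t^d(y|-1)]$. On its support, define

$$
\xi_t^d(y)=\frac{W_t^d(y|1)-W_t^d(y|-1)}{2\bar W_t^d(y)},\qquad
\theta_d(t)=\sum_y\bar W_t^d(y)\,\xi_t^d(y)^2\in[0,1].
$$

For a masked path, $\theta_d(t)$ is the probability that token $d$ is visible. Since $\sum_y\bar W_t^d(y)\xi_t^d(y)=0$, in general

$$
\mathbb E[\xi_t^d(Y_t^d)\mid X]=\theta_d(t)X^d. \tag{1}
$$

The *endpoint defect* and the *total forgetting* of the path are

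$$
\Delta=\sum_d\big[\theta_d(0)+1-\theta_d(1)\big],\qquad
\mathcal F=\sum_d\int_0^1[-\dot\theta_d(t)]_+\,dt .
$$

A path from pure noise to the data has $\Delta=0$. The linear mixture path stopped at $1-\tau$ has $\Delta\le2\tau D$.

### 3.2 Lower Bound for the Excess Risk

For a size bound $s$, let

$$
\varepsilon_d(t)=\inf_{\hat m}\ \mathbb E\Big(\mathbb E[X^d\mid Y_t^{\setminus d}]-\hat m(Y_t^{\setminus d})\Big)^2,
$$

where $\hat m$ ranges over $[-1,1]$-valued functions of size $10s+10$.

**Proposition 1 (Cost of Revealing a Token).** For every target, flow and model of size $s$, and all but finitely many $t$,

$$
\mathcal E_t^d\ \ge\ \tfrac1{16}\,\varepsilon_d(t)\,[\dot\theta_d(t)]_+ .
$$

The inequality has no additive remainder and needs no bound on the rates. This is what allows ordinary polynomial hardness to control paths of stretched-exponential length.

### 3.3 The Time Hierarchy

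**Theorem 1 (Time Hierarchy).** Under Assumption 1, there are dimensions $D=\Theta(k^4)$ and a polynomial $s_0$ with the following property. For every large $k$ and every integer $4\le R\le2^k$, there is a distribution $p_{k,R}$ on $\{\pm1\}^D$, exactly samplable by a circuit of size $s_0(k)$, such that:

**(a)** Some flow with masked source has $\Delta=0$, $J=(R/2+1)D$ and $\mathcal F=RD/4$, and its oracle rate has size $s_0(k)$. The flow consists of $4R+9$ phases. Each phase can be simulated exactly with one evaluation of a single circuit of size $s_0(k)$, which takes the phase index and the state as input.

**(b)** For every polynomial $s$ there is $k_0$ such that, for all $k\ge k_0$, all such $R$, every flow and every model of size $s(k)$,

$$
\mathcal E+\Delta\le c_0D\quad\Longrightarrow\quad \min\{J,\ Q,\ \mathcal F\}\ \ge\ c_0RD .
$$

Thus every polynomial jump budget is superpolynomially weaker, in terms of network size, than some budget that is larger by a constant factor. At $R=2^k$ the target has a small sampler and a small exact rate, yet every accurate polynomial-size flow is stretched-exponentially long.

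**Idea of the Construction.** The target contains two registers of memory cells. A cell consists of two long blocks of bits, and its value is whichever block the path currently exposes. Pseudorandom correlations make it costly to expose both blocks, and costly to expose block $1$ without a key.

The keys for a word in one register can be recovered only while the preceding word is exposed in the other. Only the $R$-th word releases the secrets that allow the whole sample to be exposed. An accurate flow must therefore count to $R$. The words come from an error-correcting code, so skipping ahead incurs error on a constant fraction of the cells.

**Remark 1 (Monotone Paths).** If each $Y_t^d$ can be degraded to every earlier $Y_{t'}^d$, Jensen's inequality gives $\mathcal F=0$. This covers discrete diffusions and mixture paths with non-decreasing schedules. All of them have $\mathcal E+\Delta>c_0D$ on $p_{k,R}$ at polynomial size. Correctors and remasking rules that preserve the conditional path (Campbell et al., 2024; Wang et al., 2025) do not change this, however many jumps they add.

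**Parallel Steps.** A *$T$-step scheme* is a Markov chain $Y_0,\dots,Y_T$ given $X$ on finite alphabets. Its coordinates evolve independently, coordinate $d$ depending only on $X^d$. We require that $Y_0$ is independent of $X$ and $Y_T=X$. A model consists of product kernels $\hat P_a(\cdot|Y_{a-1})=\prod_d\hat P_a^d(\cdot|Y_{a-1})$. Its excess risk is

$$
\sum_{a=1}^T\mathbb E\,D_{\rm KL}\big(\mathbb P(Y_a\in\cdot\mid Y_{a-1})\,\|\,\hat P_a(\cdot|Y_{a-1})\big).
$$

**Corollary 1 (Step Hierarchy).** In the setting of Theorem 1, $T=4R+9$ steps suffice for zero excess risk with kernel entries $\hat P_a^d(z|\cdot)$ of size $s_0(k)$. For every polynomial $s$ and all large $k$, excess risk at most $c_0D$ with entries of size $s(k)$ requires $T\ge c_0R$.

**Estimation Error.** When $R$ is polynomial, the long flow is also learnable from polynomially many samples.

**Proposition 2 (Distribution Error).** Take the flow in Theorem 1(a) and $n$ i.i.d. samples from $p_{k,R}$. In each phase, minimize the empirical generator matching risk, averaged over time and masks. Use the class of circuits of size $s_0(k)$ that read the tokens visible at the start of the phase and output probabilities from a fixed finite set. The generated distribution $\hat p$ satisfies

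$$
\mathbb E\,\mathrm{TV}(p_{k,R},\hat p)\le R\sqrt{\mathrm{poly}(k)/n}.
$$

### 3.4 Accuracy-Efficiency Trade-Offs

**Theorem 2 (Prescribed Trade-Off Curves).** Suppose that Assumption 1 holds, and fix $A\ge1$. For large $k$, let $1\le L\le A\log_2k$ and let $1\le B_1\le\dots\le B_L\le2^{k/2}$ be arbitrary. There is a target on $D=\mathrm{poly}(k)$ bits, exactly samplable by a polynomial-size circuit, such that for every $j\in[L]$:

**(a)** Some flow with $\Delta=0$ and $J\le5B_jD$ has a polynomial-size model with $\mathcal E\le2\cdot2^{-j}D$.

**(b)** For every polynomial $s$ and all large $k$, every flow and model of size $s(k)$ with $\mathcal E+\Delta\le c_02^{-j}D$ has $J\ge c_0B_jD$.

For example, $B_j=2^{j/a}$ gives an optimal error per token of order $(J/D)^{-a}$ over this range, for any fixed $a>0$. Hence no particular scaling law holds for all samplable data.

### 3.5 Necessity of the Assumption

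**Theorem 3 (Converse).** Let $p_k$ be distributions on $D$ bits, $k\le D\le\mathrm{poly}(k)$, that are exactly samplable by polynomial-size circuits. Suppose that for every polynomial $s$ and all large $k$, every flow with $\Delta=0$ and $J\le D$ has $\mathcal E\ge1$ for all models of size $s(k)$. Then Assumption 1 holds.

By Theorem 1 with a large constant $R$, the existence of such a family is equivalent to Assumption 1.

## 4 Related Works

**Error Analysis of Discrete Flows and Diffusions.** Wan et al. (2025) bound the approximation error of ReLU networks under Hölder smoothness, and Cho and Wu (2026) give minimax rates for score estimation. Sampling guarantees with a given rate error appear in Chen and Ying (2024), Dmitriev et al. (2026), Wan et al. (2026) and Pham et al. (2026). The lower bounds of Dmitriev et al. (2026), Chen and Wang (2026) and Xun and Price (2026) fix a noising process and are at most nearly linear in the dimension. Ours range over all coordinate-wise paths and reach every polynomial and beyond. They restrict network size, whereas those bounds are unconditional.

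**Expressivity of Remasking.** The closest results are those of Yang et al. (2025) and Jiang et al. (2025). Yang et al. show that remasking and editing let a model reuse space and solve problems in PSPACE. Jiang et al. separate constant-step samplers with and without revision for $\mathsf{AC}^0$ predictors. Both study what a sampler can compute. We study what a rate can fit under generator matching, against arbitrary polynomial-size circuits, and we separate different amounts of rewriting from each other.

**Hardness of Denoising.** Ghio et al. (2024) and Montanari and Vu (2025) exhibit computational barriers along particular paths. Song (2024) and Gupta et al. (2024) prove cryptographic hardness of score estimation and of posterior sampling. The link between one-way functions and next-bit KL hardness is due to Vadhan and Zheng (2012).

**Borrowed Tools.** Masking a key by a hash of a long block is the idea behind all-or-nothing transforms (Rivest, 1997; Canetti et al., 2000). Our hash is a modular-sum extractor in the spirit of Kamp et al. (2011). The keys are distributed by linear secret sharing (Karchmer and Wigderson, 1993), and the words form a cover-free family (Kautz and Singleton, 1964). Alternating between two encoded copies of a state is used for robust reconfiguration by Hirahara and Ohsaka (2024).

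## 5 Conclusion and Future Works

Assuming one-way functions, the length of a coordinate-wise probability path is a resource for generator matching that polynomial increases in network size cannot replace. It remains open whether natural data benefit from long paths, and whether a useful path can be found efficiently from samples.

**Limitations.**

*(1) The notion of error.* The lower bounds concern the excess risk. They cannot extend to the terminal distribution of arbitrary small CTMCs, since a chain that need not fit a coordinate-wise path can simply run the sampling circuit.

*(2) The class of paths.* Conditional paths that couple coordinates, such as unmasking orders chosen from the current state, are not covered.

*(3) The targets.* They are cryptographic, and the constants are small. Proposition 2 does not address optimization.

# Appendix

Appendix A proves Proposition 1. Appendix B collects four lemmas, and Appendix C defines the target. Appendices D and E prove the two parts of Theorem 1. Appendix F proves the remaining results.

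## A Proof of Proposition 1

Fix $d$ and drop it from the notation. Between exceptional times the rates are locally bounded, so a positive probability stays positive. The supports of $W_t(\cdot|\pm1)$ therefore change only finitely often. We work on an open interval where they are constant. There, states outside the support of $\bar W$ receive no flux.

**Step 1. The derivative of $\theta$.** For $y\ne z$, define

$$
a_\pm=W(y|\pm1)\,u(z,y|\pm1),\qquad \bar a=\frac{a_++a_-}{2},\qquad \zeta=\frac{a_+-a_-}{2\bar a}.
$$

Sums over $y\ne z$ run over pairs with $\bar a>0$. Differentiate $\theta=\sum_y(\bar W\xi)^2/\bar W$ and apply the forward equation:

$$
\dot\theta=\sum_{y\ne z}\bar a\big[2\zeta(\xi(z)-\xi(y))-\xi(z)^2+\xi(y)^2\big]
=\sum_{y\ne z}\bar a\big[(\zeta-\xi(y))^2-(\zeta-\xi(z))^2\big].
$$

Since $|\xi|,|\zeta|\le1$,

$$
[\dot\theta]_+\le\sum_{y\ne z}\bar a\,(\zeta-\xi(y))^2,\qquad |\dot\theta|\le4\sum_{y\ne z}\bar a. \tag{2}
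$$

**Step 2. One transition.** Let $V=Y_t^{\setminus d}$ and $m=\mathbb E[X^d|V]$. Fix $(y,z)$ and write $\xi=\xi(y)$. Given $V$, the token equals $y$ with probability $\bar W(y)(1+m\xi)$, and the oracle flux to $z$ is $\bar a(1+m\zeta)$. Set $v=\hat u(z,(y,V))\,\bar W(y)/\bar a$. By homogeneity of $D_F$, this pair contributes

$$
\bar a\ \mathbb E\,D_F\big(1+m\zeta\,\|\,v(1+m\xi)\big)
$$

to $\mathcal E_t^d$. The two arguments differ by $\alpha_0+\alpha_1m$, where $\alpha_0=1-v$ and $\alpha_1=\zeta-v\xi$. The identities $\alpha_1-\xi\alpha_0=\zeta-\xi$ and $\alpha_1-\zeta\alpha_0=v(\zeta-\xi)$ give

$$
|\alpha_0|+|\alpha_1|\ge\max(1,v)\,|\zeta-\xi|.
$$

Let $\hat m$ be $-\alpha_0/\alpha_1$ clipped to $[-1,1]$, with $\hat m=1$ if $\alpha_1=0$. Then

$$
|\alpha_0+\alpha_1m|\ge\tfrac12(|\alpha_0|+|\alpha_1|)\,|m-\hat m|\qquad(m\in[-1,1]).
$$

Indeed, if $|\alpha_0|\le|\alpha_1|$, the left side equals $|\alpha_1||m-\hat m|$. Otherwise it is affine in $m$, nonnegative at the endpoint $\hat m$, and equal to $|\alpha_0|+|\alpha_1|$ at $-\hat m$.

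Both arguments of $D_F$ are at most $2\max(1,v)$, and $F''(x)=1/x$. Hence

$$
D_F\big(1+m\zeta\,\|\,v(1+m\xi)\big)\ge\frac{(\alpha_0+\alpha_1m)^2}{4\max(1,v)}\ge\frac{(\zeta-\xi)^2(m-\hat m)^2}{16}.
$$

**Step 3. Summation.** As a function of $v$, $\hat m$ is monotone on each side of at most one pole. Each of its level sets is thus a union of at most three intervals of $v$. So $\hat m$, as a function of $V$, has size $10s+10$. The pair therefore contributes at least $\bar a(\zeta-\xi)^2\varepsilon_d(t)/16$. Sum over pairs and apply (2). ∎

## B Some Useful Lemmas

From now on $M=10^5k$ and $\ell=8Mk$. The block length $N$ is a power of two between $k^3$ and a fixed polynomial in $k$. We always take $k$ large.

**Lemma 1 (Pads).** Under Assumption 1, there is a polynomial-size $G:\{0,1\}^k\to\{\pm1\}^N$ such that:

(a) distinct outputs differ in at least $0.4N$ places;

(b) for $g=G(K)$ with $K$ uniform, and every polynomial $s$, we have $|\mathbb E[g_h\,C(g^{\setminus h})]|=o(1)$ uniformly over $N$, $h$ and $\{0,1\}$-valued circuits $C$ of size $s(k)$.

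*Proof.* One-way functions yield generators of any polynomial output length that polynomial-size circuits distinguish from uniform with negligible advantage (Håstad et al., 1999). Take the first $N$ output bits of such a generator and multiply them by an invertible matrix over $\mathbb F_2$. This preserves pseudorandomness, which implies (b).

A random invertible matrix maps each of the at most $2^{2k}$ nonzero differences to a uniform nonzero vector. By Hoeffding's inequality and a union bound, some matrix gives (a). ∎

**Lemma 2 (Hash).** There is a polynomial-size $H:\{\pm1\}^N\to\{0,1\}^\ell$ with the following property. Let $x$ have independent bits with $\mathbb P(x_h=1)\in[1/4,3/4]$. Let $y$ be its image under independent channels whose average $\theta$ is less than $0.95$. Then $(y,H(x))$ is within total variation $2^{1-k}$ of $(y,U)$, where $U$ is uniform and independent of $y$.

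*Proof.* Choose a prime $P\in[2^{\ell+k},2^{\ell+k+1}]$. Choose $c_1,\dots,c_N\in\mathbb Z_P$ so that, for each $a\ne0$, at most $0.02N$ of the numbers $ac_h/P$ lie within $0.005$ of an integer. Random coefficients work by Hoeffding's inequality, since $\log P=o(N)$. Let $Z=\sum_hc_h\mathbb 1(x_h=1)\bmod P$ and $H(x)=Z\bmod2^\ell$.

Put $\pi_h=\mathbb P(x_h=1)$ and $\nu_h=\mathbb P(x_h=1|y_h)$. Writing $W_\pm$ for the two output laws of channel $h$,

$$
\mathbb E[4\nu_h(1-\nu_h)]=\sum\frac{4\pi_h(1-\pi_h)W_+W_-}{\pi_hW_++(1-\pi_h)W_-}\ge\sum\frac{W_+W_-}{W_++W_-}=\frac{1-\theta_h}2 .
$$

By independence, for $a\ne0$,

$$
\mathbb E\big|\mathbb E[e^{2\pi\mathrm iaZ/P}|y]\big|^2\le\prod_h\Big(1-\frac{1-\theta_h}{2}\sin^2\frac{\pi ac_h}{P}\Big)\le e^{-0.015N\sin^2(0.005\pi)} .
$$

By Cauchy–Schwarz and Parseval's identity, the law of $Z$ given $y$ is on average within $\sqrt P\,e^{-\Omega(N)}\le2^{-k}$ of uniform. Reduction modulo $2^\ell$ costs at most $2^\ell/P\le2^{-k}$. ∎

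**Lemma 3 (Sharing over an Affine Space).** Let $\mathcal M\subseteq\mathbb F_2^M$ be a nonempty affine subspace. To share a bit $K$ *over $\mathcal M$*, draw $(f_{j,e})_{j\in[M],e\in\{0,1\}}$ uniformly subject to

$$
\textstyle\sum_jf_{j,w_j}=K\quad\text{for all }w\in\mathcal M .
$$

If a set $\mathcal P$ of indices contains $\{(j,w_j):j\in[M]\}$ for some $w\in\mathcal M$, then its shares determine $K$. Otherwise their law does not depend on $K$.

*Proof.* The system is solvable: take $f_{1,0}=f_{1,1}=K$ and zeros elsewhere. The first claim is immediate. For the second, it suffices to find a solution $f^*$ for $K=1$ that vanishes on $\mathcal P$, because adding $f^*$ exchanges the two solution sets.

If $\mathcal P$ misses both $(j,0)$ and $(j,1)$ for some $j$, let $f^*$ be the indicator of these two indices.

Otherwise the vectors $x$ with all $(j,x_j)\in\mathcal P$ form a subcube $q+\mathcal U$, disjoint from $\mathcal M=w+\mathcal U'$. Thus $q+w\notin\mathcal U+\mathcal U'$. Choose a linear form $\sum_jc_jx_j$ that vanishes on $\mathcal U+\mathcal U'$ and equals $1$ at $q+w$. It has $c_j=0$ on the free coordinates of the subcube. Then $f^*_{j,e}=c_j(e+q_j)$ works. ∎

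Strings are shared bit by bit, independently. In the next lemma, binary vectors are identified with their supports.

**Lemma 4 (Counter).** There are a set of *words* $\mathcal W\subseteq\mathbb F_2^M$ and a map $\sigma:\mathcal W\to\mathcal W$ such that, with $w_0=0$ and $w_a=\sigma(w_{a-1})$:

(a) $w_0,\dots,w_{2^k}$ are distinct and computable from $a$ by a polynomial-size circuit. For $3\le a\le2^k$, the only preimage of $w_a$ is $w_{a-1}$.

(b) For each $j$, the set $\{w\in\mathcal W:\sigma(w)_j=1\}$ is a union of at most three affine subspaces.

(c) If $z\ne0$ and $x\ne z$ are words, then $|z\setminus x|\ge M/20$.

(d) If $z,x,y$ are words and $z\notin\{0,w_1,x,y\}$, then $|z\setminus(x\cup y\cup w_1)|\ge M/20$.

*Proof.* Choose a linear map $E:\mathbb F_2\times\mathbb F_2\times\mathbb F_{2^k}\to\mathbb F_2^M$ such that

$$
|E(v_1)\setminus(E(v_2)\cup\dots\cup E(v_q))|\ge M/20
$$

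whenever $q\le4$ and $v_1,\dots,v_q$ are linearly independent. For a random map, each coordinate is counted independently with probability at least $1/16$. A given tuple fails with probability at most $e^{-M/3200}$, and there are at most $2^{4k+10}$ tuples. So $E$ exists, and it is injective.

Let $\gamma$ generate $\mathbb F_{2^k}^\times$. The words are $0$, $w_1=E(1,0,0)$, and all $E(0,1,\lambda)$. Define

$$
\sigma(0)=w_1,\qquad\sigma(w_1)=E(0,1,\gamma^2),\qquad\sigma(E(0,1,\lambda))=E(0,1,\gamma\lambda).
$$

Then $w_a=E(0,1,\gamma^a)$ for $a\ge2$, which gives (a). Multiplication by $\gamma$ is linear, which gives (b). Any three distinct vectors $(0,1,\lambda)$, together with $(1,0,0)$, are linearly independent. This gives (c) and (d). ∎

## C Construction of the Target

There are two *registers* $\rho\in\{0,1\}$. Each has $M$ *cells* $i=(\rho,j)$, and each cell has two *blocks* $\beta=(i,e)$, $e\in\{0,1\}$. For a word $w$, let $\mathcal B_\rho(w)=\{((\rho,j),w_j):j\in[M]\}$.

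**Secrets.** Draw independent uniform keys $K_i,K_i'\in\{0,1\}^k$ for all cells, and a uniform shift $r\in\mathbb Z_N$. Let $\mathsf K$ be the bit string listing all these secrets. Put $g_i=G(K_i)$ and $g_i'=G(K_i')$.

**Block Bits.** Each block carries a string $X_\beta\in\{\pm1\}^{\mathbb Z_N}$. Given $\mathsf K$, the pairs $(X_{i,0}[h+r],X_{i,1}[h])$ are independent over $i$ and $h$, with

$$
\mathbb P(x_0,x_1)=\tfrac14\Big(1+\tfrac14g_{i,h}\,x_1+\tfrac14g'_{i,h}\,x_0x_1\Big). \tag{3}
$$

On its own, $X_{i,0}$ is uniform. On its own, $X_{i,1}$ has independent bits with means $g_{i,h}/4$. Given $\mathsf K$ and all other blocks, the bits of any block are independent with probabilities in $[1/4,3/4]$.

**Shares.** Given $\mathsf K$, perform the following independently of each other and of the block bits.

1. Give block $(i,1)$ a copy of $K_i$.
2. For $i=(\rho,j)$, share $K_i$ among the blocks of register $1-\rho$, once over each nonempty affine subspace in Lemma 4(b).
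3. In each register, share all of $\mathsf K$ over $\{w_R\}$.

Let $f_\beta$ be everything that block $\beta$ receives, padded with zeros to length $\ell$. Its *seal* is $\Sigma_\beta=f_\beta\oplus H(X_\beta)$.

The target $p_{k,R,N}$ is the law of $(X_\beta,\Sigma_\beta)_\beta$, written with signs. Its dimension satisfies

$$
4MN\le D=4M(N+\ell)\le5MN .
$$

All probabilities involved are dyadic, so a polynomial-size circuit samples it exactly. For Theorem 1, take $N\in[k^3,2k^3)$.

## D Proof of the Upper Bounds

### D.1 Proof of Theorem 1(a)

We use masked paths $W_t^d(\cdot|b)=\kappa_t^d\delta_b+(1-\kappa_t^d)\delta_{\rm mask}$, for which $\theta_d=\kappa^d$. In each phase, $\kappa^d$ moves linearly between $0$ and $1$ on a set $\Gamma$ of coordinates and is constant elsewhere.

- In an *erasing phase*, each token in $\Gamma$ becomes masked at rate $-\dot\kappa/\kappa$. This rate does not depend on the data.
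- In a *revealing phase*, a masked token $d\in\Gamma$ jumps to $X^d$ at rate $\dot\kappa/(1-\kappa)$.

Suppose that the bits in $\Gamma$ are independent given the tokens visible at the start of a revealing phase. The oracle rate is then $\dot\kappa/(1-\kappa)$ times the conditional probability of the bit given those tokens. One evaluation of these probabilities simulates the phase exactly.

**Extensions.** Suppose that the bits and seals of a set $I$ of blocks are visible, and nothing else. This is equivalent to knowing $(X_I,f_I)$. Call $I'\supset I$ a *legal extension* if both of the following hold:

- $I'\setminus I$ has at most one block in each cell.
- The shares $f_I$ determine $K_i$ for every $(i,1)\in I'$. If $I'$ contains both blocks of some cell, they determine all of $\mathsf K$.

By (3), the law of $X_{I'}$ given all secrets and shares is then a function of $f_I$. A legal extension can therefore be performed in three revealing phases.

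First reveal $X_{I'\setminus I}$. Given $(X_I,f_I)$, its bits are independent, with probabilities read from (3).

Next, the law of $f_{I'\setminus I}$ given $(X_{I'},f_I)$ equals its law given $f_I$. The secrets and shares are jointly uniform on a linear subspace, so this law is uniform on a coset of a fixed subspace. Hence a fixed set of the new seal bits is independent and uniform, and these bits determine the others. Reveal the first set, and then the second.

All probabilities used lie in a fixed finite set. They are computed by evaluating $G$ and $H$ and by Gaussian elimination.

**Schedule.** Extend $\emptyset$ to $\mathcal B_0(w_0)$, which needs no secret. For $a=1,\dots,R$, with $\rho=a\bmod2$, add $\mathcal B_\rho(w_a)$ and then erase $\mathcal B_{1-\rho}(w_{a-1})$. The addition is legal: rule 1 supplies the keys of the old blocks, and rule 2 supplies those of the new ones.

Once $w_R$ is visible, rule 3 supplies $\mathsf K$. Two further extensions reveal everything.

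There are $3(R+3)+R=4R+9$ phases. Each erasure masks $D/4$ tokens, so $\mathcal F=RD/4$ and $J=D+RD/2$. By Lemma 4(a), one polynomial-size circuit computes the probabilities from the phase index and the state. ∎

### D.2 Proof of Proposition 2

Consider a revealing phase with predicted probabilities $\hat\pi^d$. A masked token has loss $-\frac{\dot\kappa}{1-\kappa}\log\hat\pi^d(X^d)$, and it is masked with probability $1-\kappa$. The averaged loss is therefore $-\sum_{d\in\Gamma}\log\hat\pi^d(X^d)$. So the estimator maximizes a conditional likelihood over a class $\mathcal G$ that contains the truth and has $\log|\mathcal G|=\mathrm{poly}(k)$.

Let $1-\eta$ be the Hellinger affinity between a candidate and the truth, averaged over the visible tokens. By Markov's inequality for the square root of the likelihood ratio, the candidate matches or beats the truth with probability at most $e^{-n\eta}$. A union bound and integration give $\mathbb E\hat\eta\le(1+\log|\mathcal G|)/n$.

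The averaged total variation is at most $\sqrt{2\hat\eta}$. Replacing the kernels one at a time and summing over the $3R+9$ revealing phases proves the bound. ∎

## E Proof of the Lower Bound

We prove a slightly stronger statement, which is needed for Theorem 2.

**Proposition 3.** Let the target be $p_{k,R,N}\otimes q$, where $q$ is arbitrary. Let $D,\mathcal E,\Delta,\mathcal F,J$ refer only to the coordinates of the first factor. For every polynomial $s$ and all large $k$, uniformly over $R$, $N$, $q$, flows and models of size $s(k)$,

$$
\mathcal E+\Delta\le2c_0D\quad\Longrightarrow\quad\min\{J,\mathcal F\}\ge100c_0RD .
$$

Let $\theta_\beta(t)$ be the average of $\theta_d(t)$ over the $N$ coordinates of $X_\beta$. We use the following terms, which depend only on the path.

- A block is *present* at time $t$ if $\theta_\beta(t)\ge0.95$.
- Register $\rho$ *shows* a word $w$ if all blocks of $\mathcal B_\rho(w)$ are present. This is a closed condition in $t$.
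- Cell $(\rho,j)$ is *enabled* if register $1-\rho$ shows a word $w$ with $\sigma(w)_j=1$.

Let $t^*$ be the first time that a register shows $w_R$. Set $t^*=1$ if this never happens.

### E.1 Unpredictable Tokens

**Lemma 5.** Let $t<t^*$, and let $\beta=(i,e)$ satisfy $0.85\le\theta_\beta(t)<0.95$. Suppose that one of the following holds:

(I) $e=1$ and cell $i$ is not enabled at time $t$;

(II) the other block $\beta'$ of cell $i$ has $\theta_{\beta'}(t)\ge0.85$.

Then $\varepsilon_d(t)\ge1/25$ for every coordinate $d$ of $X_\beta$.

*Proof.* Drop $t$. Write $V=Y^{\setminus d}$, $m=\mathbb E[X^d|V]$, and $\xi_{d'}=\xi^{d'}(Y^{d'})$ for any coordinate $d'$. Let $h$ index the pair in (3) that contains $d$, and from now on let $d'$ be the other coordinate of that pair. Because the shift is uniform, $d'$ is uniform over the other block. Define

$$
\Psi=g_{i,h}\ \text{ in case (I)},\qquad\Psi=g'_{i,h}\,\xi_{d'}\ \text{ in case (II)}.
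$$

Let $K^\circ$ be $K_i$ in case (I) and $K_i'$ in case (II), and put $g^\circ=G(K^\circ)$.

**Step 1. $\Psi$ is correlated with $X^d$.** By (1) and (3), $\mathbb E[X^d\Psi]$ equals $1/4$ in case (I) and $\theta_{\beta'}/4$ in case (II). In both cases it is at least $0.21$.

**Step 2. $V$ determines $\Psi$ with high probability.** For $\tilde g$ in the range of $G$ and $\tilde r\in\mathbb Z_N$, consider the statistics

$$
\sum_{h'}\tilde g_{h'}\,\xi_{i,1,h'}\ \text{ in case (I)},\qquad
\sum_{h'}\tilde g_{h'}\,\xi_{i,0,h'+\tilde r}\,\xi_{i,1,h'}\ \text{ in case (II)}.
$$

Condition on $\mathsf K$. In case (II) with $\tilde r\ne r$, each term involves two independent pairs and $X_{i,0}$ is centered, so the mean is zero. Otherwise the mean is $\frac14\sum_{h'}\tilde g_{h'}g^\circ_{h'}\omega_{h'}$. Here $\omega_{h'}=\theta_{i,1,h'}$ in case (I), and $\omega_{h'}=\theta_{i,0,h'+r}\theta_{i,1,h'}$ in case (II).

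In both cases $\sum_{h'}(1-\omega_{h'})\le0.3N$. By Lemma 1(a), the mean at the true parameters exceeds every other mean by at least $0.05N$.

Each of the $N$ independent pairs, together with its channel noise, changes a statistic by at most $4$. Replacing $\xi_d$ by zero changes it by at most $1$ and makes it a function of $V$. McDiarmid's inequality and a union bound over at most $2^kN$ candidates show that the true parameters are the unique maximizer with probability $1-o(1)$. Hence some function $\psi(V)\in[-1,1]$, not necessarily efficient, equals $\Psi$ with probability $1-o(1)$.

**Step 3. Efficient functions of $V$ are uncorrelated with $\Psi$.** Let $\mathcal P$ be the set of present blocks, so $\beta\notin\mathcal P$. Replace the seals of the blocks outside $\mathcal P$, one at a time, by independent uniform strings. For each replacement, apply Lemma 2 conditionally on the secrets, the shares and all other blocks. The joint law of $(\mathsf K,Y)$ changes by at most $4M\cdot2^{1-k}$ in total.

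In the modified experiment, $Y$ depends on the shares only through $f_{\mathcal P}$. The key $K^\circ$ is independent of $f_{\mathcal P}$ and the other secrets jointly, for the following reasons.

- Since $t<t^*$, no register shows $w_R$. By Lemma 3, rule 3 reveals nothing.
- In case (II), no other rule involves $K^\circ$.
- In case (I), the copy from rule 1 belongs to $\beta\notin\mathcal P$. Rule 2 reveals nothing about $K_i$, because the cell is not enabled.

To generate $V$ we do not need $X^d$, since the seal of $\beta$ has been replaced. From pair $h$ we need only $X^{d'}$, and by (3) its marginal law does not involve $g^\circ$.

Now fix all randomness other than $K^\circ$. This comprises the other secrets, $f_{\mathcal P}$, the uniform seals, the coins used to sample the block bits, the sample from $q$, and the channel noise. Fixing the channel noise means drawing in advance, for each coordinate, one output for each of its two possible inputs.

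After this, $h$ is fixed, and so is $\xi_{d'}$. Every bit of the encoding of $V$ is a constant or a literal of a data bit other than $X^d$. These data bits are computed from $(g^\circ)^{\setminus h}$ by a polynomial-size circuit.

Let $\hat m$ be $[-1,1]$-valued of size $10s+10$, and write $\hat m=-1+\int_{-1}^1\mathbb 1(\hat m>v)\,dv$. Lemma 1(b) applies to each level set. Averaging over the fixed randomness and restoring the seals gives $\mathbb E[\hat m(V)\Psi]=o(1)$.

**Step 4. Conclusion.** Since $|\psi|\le1$, the Cauchy–Schwarz inequality gives

$$
\sqrt{\mathbb E(m-\hat m)^2}\ \ge\ \mathbb E[X^d\psi]-\mathbb E[\hat m\psi]\ \ge\ 0.21-o(1)\ \ge\ \tfrac15 .
$$

The $o(1)$ terms depend only on $k$ and the polynomial size bounds. ∎

By Proposition 1, at all but finitely many times satisfying the hypotheses of Lemma 5,

$$
\sum_{d\in X_\beta}\mathcal E_t^d\ \ge\ \frac N{400}\,[\dot\theta_\beta(t)]_+ . \tag{4}
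$$

### E.2 Most Cells Are Regular

Call cell $i$ *regular* if it has the following three properties.

1. Both of its blocks have $\theta_\beta(0)\le0.85$ and $\theta_\beta(1)\ge0.9$.
2. $\min\{\theta_{i,0}(t),\theta_{i,1}(t)\}<0.9$ for all $t\le t^*$.
3. If $t<t'\le t^*$, $\theta_{i,1}(t)\le0.9$ and $(i,1)$ is present at $t'$, then the cell is enabled at some time in $(t,t')$.

**Lemma 6.** The coordinates of each irregular cell contribute at least $N/8000$ to $\mathcal E+\Delta$.

*Proof.* If property 1 fails, the cell contributes at least $0.1N$ to $\Delta$. Assume that it holds.

If property 2 fails, there is an open subinterval of $(0,t^*)$ on which the minimum rises from $0.85$ to $0.9$ and stays strictly between these values. The minimum is continuous, and locally Lipschitz outside a finite set. Almost everywhere, its derivative is that of a minimizing block, which satisfies case (II) of Lemma 5. Integrating (4) gives at least $0.05N/400$.

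If property 3 fails, there is an open subinterval of $(t,t')$ on which $\theta_{i,1}$ rises from $0.9$ to $0.95$ and stays strictly between these values. Case (I) applies throughout, and (4) gives the same bound. ∎

### E.3 The Path Must Count

Suppose that $\mathcal E+\Delta\le2c_0D\le10^{-6}MN$. By Lemma 6, fewer than $M/40$ cells are irregular. Properties 1 and 2 of any regular cell force $t^*<1$, so some register shows $w_R$ at time $t^*$.

Property 2 has the following consequence for times $t\le t^*$:

$$
\text{if register $\rho$ shows $w$, $w_j=0$, and $i=(\rho,j)$ is regular, then }\theta_{i,1}(t)<0.9. \tag{5}
$$

By Lemma 4(c), a register therefore shows at most one word at any such time.

**Lemma 7.** Let $3\le a\le R$. If $w_a$ is first shown at a time $\tau\le t^*$, then $w_{a-1}$ is shown strictly earlier.

*Proof.* Let register $\rho$ show $w_a$ at time $\tau$. Property 1 gives $\tau>0$. Let $\tau_0$ be the last time in $[0,\tau]$ at which this register shows a word $x\ne w_a$. If there is none, set $\tau_0=0$ and $x=0$. In both cases $\tau_0<\tau$.

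During $(\tau_0,\tau)$, register $\rho$ shows nothing, so no cell of the other register is enabled. Suppose that during this interval the other register shows a word $y$, and later a different nonzero word $y'$. By Lemma 4(c), $y'\setminus y$ contains a regular cell. By (5), that cell violates property 3.

So the other register shows at most one nonzero word during $(\tau_0,\tau)$. Call it $y$, and set $y=0$ if there is none. The register may also show $0$.

Take a regular cell $i=(\rho,j)$ with $j\in w_a\setminus x$. By (5) or property 1, $\theta_{i,1}(\tau_0)\le0.9$. By property 3, the cell is enabled at some time in $(\tau_0,\tau)$. Thus $j\in\sigma(y)\cup\sigma(0)=\sigma(y)\cup w_1$. It follows that

$$
|w_a\setminus(x\cup\sigma(y)\cup w_1)|<M/40 .
$$

Lemma 4(d) forces $\sigma(y)=w_a$, and Lemma 4(a) gives $y=w_{a-1}$. This word is nonzero, so it was indeed shown. ∎

### E.4 Proof of Proposition 3 and Theorem 1(b)

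By Lemma 7, the words $w_2,\dots,w_R$ are first shown at strictly increasing times, all at most $t^*$. Assign each of these $R-1$ times to a register that shows the word. Across the two registers, there are at least $R-3$ pairs of consecutive times assigned to the same register.

Consider one such pair, with earlier word $z$ and later word $z'$. At least $M/40$ regular cells lie in $z\setminus z'$. By (5), $\theta_{i,1}$ falls by at least $0.05$ in each of them. Different pairs use disjoint time intervals or disjoint coordinates. So the forgetting on block bits is at least

$$
(R-3)\cdot\frac M{40}\cdot0.05N\ \ge\ \frac{RD}{16000}.
$$

Each block bit takes either value with probability at least $3/8$. In the notation of Appendix A, its expected jump rate is therefore at least $\frac34\sum\bar a$. By (2), this is at least $\frac3{16}|\dot\theta_d|$. Hence

$$
J\ \ge\ \frac3{16}\cdot\frac{RD}{16000}\ \ge\ 100c_0RD,
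$$

which proves Proposition 3.

For Theorem 1(b) it remains to bound $Q$. Taking $\lambda=\log2$ in $D_F(a\|b)=\sup_\lambda\{a\lambda-b(e^\lambda-1)\}$ gives $b\ge a\log2-D_F(a\|b)$. Therefore $Q\ge J\log2-\mathcal E\ge c_0RD$. ∎

## F Proof of the Remaining Results

### F.1 Proof of Corollary 1

The phases of Appendix D form a $(4R+9)$-step scheme whose true transition kernels are products. This gives the upper bound.

For the lower bound, turn each step $a$ of a given scheme into two phases of a flow. In each phase, $\kappa$ rises linearly from $0$ to $1$.

In the first phase, token $d$ jumps from $(a-1,y,\mathrm{mask})$ to $(a-1,y,y')$ at conditional rate

$$
\frac{\dot\kappa}{1-\kappa}\,\mathbb P(Y_a^d=y'\mid Y_{a-1}^d=y,X^d).
$$

The model uses the rate $\frac{\dot\kappa}{1-\kappa}\hat P_a^d(y'|Y_{a-1})$. Tokens jump in a uniformly random order. By the chain rule in that order, the excess risk of this phase is the $a$-th KL term of the scheme.

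In the second phase, each token moves to $(a,y',\mathrm{mask})$ at rate $\dot\kappa/(1-\kappa)$. The model copies this rate and incurs no error.

The resulting flow has $\Delta=0$ and $J=2TD$. Proposition 3 gives $T\ge50c_0R$. ∎

### F.2 Proof of Theorem 2

Let $N_0$ be the power of two in $[k^3,2k^3)$, and set $B_0=0$. For $i\in[L]$, put

$$
N_i=2^{L-i}N_0,\qquad R_i=4+\lceil2^i(B_i-B_{i-1})\rceil\le2^k .
$$

The target is $\bigotimes_ip_{k,R_i,N_i}$. The dimension $D_i$ of factor $i$ satisfies $0.8\cdot2^{-i}D\le D_i\le2.5\cdot2^{-i}D$.

(a) Run the exact flows for factors $1,\dots,j$ in turn. Then reveal all remaining tokens in one phase, predicting $1/2$ for each. Each of these tokens contributes at most $\log2$ to $\mathcal E$, so $\mathcal E\le2\cdot2^{-j}D$. Moreover,

$$
J=D+\tfrac12\sum_{i\le j}R_iD_i\le3.5D+1.25B_jD\le5B_jD .
$$

(b) For each $i\le j$ we have $\mathcal E+\Delta\le c_02^{-j}D\le2c_0D_i$. Applying Proposition 3 to each of these factors gives

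$$
J\ge100c_0\sum_{i\le j}R_iD_i\ge80c_0D\sum_{i\le j}(B_i-B_{i-1})=80c_0B_jD. \qquad∎
$$

### F.3 Proof of Theorem 3

We use the theorem of Impagliazzo and Luby (1989) in circuit form. Call a polynomial-size $f$ *distributionally one-way* if, for some constant $a$, every polynomial-size randomized $\mathcal A$ satisfies

$$
\mathrm{TV}\big((Z,f(Z)),\ (\mathcal A(f(Z)),f(Z))\big)>k^{-a}
$$

for uniform $Z$ and all large $k$. If such an $f$ exists, then one-way functions exist.

Let $X=S(\omega)$ be the sampler for $p_k$. Define $f(\omega,d)=(d,S(\omega)^{<d})$, where $d$ is uniform on $[D']$ and $D'$ is the power of two in $[D,2D)$. Suppose that $f$ is not distributionally one-way, and put $\delta=D^{-2}$. Then some polynomial-size $\mathcal A$ achieves distance at most $\delta/(2D)$ for infinitely many $k$. For these $k$, the distance given any value of $d$ is at most $\delta$.

Let $\pi_d=\mathbb P(X^d=1|X^{<d})$. Run $\mathcal A$ independently $\delta^{-2}$ times, apply $S$ to the seeds it returns, and record how often coordinate $d$ equals $1$. Fix the best choice of coins, and clip the frequency to $[\delta,1-\delta]$. The result is a polynomial-size $\hat\pi_d$ with $\mathbb E|\pi_d-\hat\pi_d|\le3\delta$.

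By convexity in the first argument, the Bernoulli divergence satisfies

$$
D_{\rm KL}(\pi_d\|\hat\pi_d)\le|\pi_d-\hat\pi_d|\,\big(1+\log(1/\delta)\big).
$$

The flow that reveals one token per phase, from left to right, has $\Delta=0$ and $J=D$. With the predictors $\hat\pi_d$, its excess risk is at most $3D\delta(1+\log(1/\delta))<1$ for infinitely many $k$. This contradicts the hypothesis. So $f$ is distributionally one-way, and Assumption 1 holds. ∎
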